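\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}

\title{A Short Proof that Verification of Machine Unlearning is Fragile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model provider who is asked to unlearn data can be required to hand over a log of the retraining. Zhang, Chen, Shen, and Li (2024) observed that the provider passes this check even after replacing each unlearned sample by its nearest retained neighbor. Their main theorem states that the resulting run approaches stationarity for the loss on the \emph{whole} dataset, up to an explicit error. In this paper, we prove that theorem in four displayed formulas. The idea is to pair each gradient in a mini-batch with the replacement error of the \emph{next} sample, which is independent of it. The proof covers every batch size $m\geq2$, every number of steps, and the full range of learning rates. It also improves the bound, replacing the probability that a batch contains unlearned data by the fraction of data that is unlearned. The remaining case $m=1$ is false as originally stated: we give a four-point counterexample and a corrected bound.
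\end{abstract}

\section{Introduction}
Machine unlearning (MUL) asks a model provider to remove the influence of chosen samples from a trained model~\citep{cao2015}. Data owners cannot watch this happen, so they need evidence. A natural form of evidence is a log of the retraining, which a verifier can replay and inspect for the unlearned samples~\citep{thudi2022}.

\citet{zhang2024} exposed a weakness of such logs. The provider draws mini-batches from the original dataset and substitutes a nearby retained sample for each unlearned one. The log then passes verification by construction. The mathematical content lies in their Proposition~4.3, which we take as the main theorem: the run still makes progress on the original loss, unlearned samples included.

The only proof of this theorem that we know is the original one. It estimates the replacement error of an entire batch, computes the probability that a batch is affected, and counts affected iterations as the number of steps tends to infinity. It also passes over a real difficulty. The replacement error and the gradient noise come from the same samples, so they are correlated. This leads to the following question:
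\begin{center}
\textit{Can the same bound be obtained directly, without counting batches or estimating this correlation?}
\end{center}

The answer is yes. A sum of gradients and errors does not depend on which error is listed beside which gradient. After a cyclic shift of the errors, every gradient stands beside an error that is independent of it, and the textbook analysis of stochastic gradient descent (SGD) finishes the proof. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We give a short, self-contained proof of the main theorem, with a smaller error term, for all batch sizes $m\geq2$ (Proposition~\ref{pro:cvg} and Appendix~\ref{app:cvg}).
\item We show that the stated bound fails for $m=1$ and prove a substitute. We also show that it cannot be extended to the random-search variant of the attack (Section~\ref{sec:counter}).
\item We prove the companion guarantee for forged logs with one triangle inequality (Proposition~\ref{pro:forge}).
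\end{itemize}

\section{Related Works}
\subsection{Verification for Machine Unlearning}
\textbf{Verification Strategies.}
\citet{sommer2022} test unlearning with backdoors planted by the data owners, while \citet{eisenhofer2025} certify the provider's computation cryptographically. Our results concern verifiers that check a recorded computation. The evidence of \citet{zhang2024} on backdoor verification is heuristic and experimental, and we do not revisit it.

\textbf{Data Forging.}
\citet{shumailov2021} and \citet{thudi2022} exploited the fact that different batches can have similar gradients. Both attacks analyzed here are due to \citet{zhang2024}, who build on this fact. Later, \citet{suliman2024} found that forging errors often far exceed benign numerical errors, and \citet{dixit2025} and \citet{hui2026} bounded the volume of the set of successful forgeries. These studies address how closely a given trajectory can be imitated, which is a different question from the convergence of the retrained model.

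\subsection{SGD with Biased Gradients}
Our proof shares its outline with the original one: apply smoothness to one step, then telescope. This outline is standard~\citep{ghadimi2013}. For bias at most $\zeta$, variance at most $\sigma^2$, and initial optimality gap $\Delta$, \citet{ajalloeian2020} bound the average squared gradient norm by $2\Delta/(\gamma T)+\gamma L\sigma^2+\zeta^2$. This depends more favorably on a small bias, but its first two terms have twice the coefficients required here. In the coreset literature, \citet{mirzasoleiman2020} represent samples by their nearest selected neighbors, and \citet{yang2023} derive nonconvex bounds of a similar shape to ours. Regrouping an average to expose independence and then applying convexity is a classical device, used by \citet{hoeffding1963} for $U$-statistics. What we add is its application to the replacement errors. None of these results is needed in our proofs.

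\section{Threat Model}
We use the setting of \citet{zhang2024}, in which the model provider is the adversary.

\paragraph{Adversary's Goal.}
The provider wants a log that the verifier accepts as a retraining without the unlearned samples, together with a model that still fits the original dataset.

\paragraph{Adversary's Knowledge.}
The provider holds all the data and the log of the original training, and chooses the mini-batches. The verifier checks the recorded steps but not how the batches were drawn.

\section{Methodology}
In this section, we fix the notation, describe the two attacks, and state their guarantees. Propositions~\ref{pro:valid}--\ref{pro:forge} carry the same numbers as their counterparts in \citet{zhang2024}. All proofs are in Appendix~\ref{app:proof}.

\subsection{Preliminary}
\paragraph{Notation.}
The dataset $\D$ consists of $n$ labeled samples $z=(\x,y)$. The subset $\D_u$ is to be unlearned, and $q=|\D_u|/n$. For a batch $d$, let $\cL(\w,d)$ be the average of the loss $l(\w,z)$ over $d$, counting repeated samples with multiplicity. We abbreviate $\cL(\w)=\cL(\w,\D)$. The SGD update at step $t$ is
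\[
g^{(t)}(\w,d)=\w-\gamma^{(t)}\nabla\cL(\w,d).
\]
The map $\cN:\D\to\D\setminus\D_u$ fixes each retained sample and sends each unlearned sample to a nearest retained sample with the same label, which is assumed to exist. Let $C_D$ be the largest distance by which $\cN$ moves a feature vector. The batch $\cS_n(d)$ is obtained by applying $\cN$ to every entry of $d$.

\paragraph{Assumptions.}
We use Euclidean norms and the induced operator norms. As in the original theorem, we assume
\[
\text{(i)}\ \ \|\nabla_{\w}l\|\leq G,\qquad
\text{(ii)}\ \ \Big\|\frac{\partial^2l}{\partial\w\,\partial\x}\Big\|\leq L_x,\qquad
\text{(iii)}\ \ \|\nabla^2_{\w}l\|\leq L,
\]
and put $B=L_xC_D$. By the mean value inequality, $\nabla_{\w}l$ is $L$-Lipschitz in $\w$ and, for a fixed label, $L_x$-Lipschitz in $\x$.

\paragraph{Reproducing Verification.}
The verifier accepts the following logs~\citep{thudi2022,zhang2024}.
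\begin{definition}
A log $\{\w_r^{(t)},d_r^{(t)},g^{(t)}\}_{t=1}^T$ starting at $\w_r^{(0)}$ is a \emph{valid Proof of Retraining} with threshold $\varepsilon$ if, for every $t$, the batch $d_r^{(t)}$ avoids $\D_u$ and $\|\w_r^{(t)}-g^{(t)}(\w_r^{(t-1)},d_r^{(t)})\|\leq\varepsilon$.
\end{definition}

\subsection{First Adversarial Method (Retraining)}
\paragraph{Algorithm 1.}
Fix $\w_r^{(0)}$. For $t=1,\dots,T$, draw a fresh batch $d^{(t)}$ of $m$ independent uniform samples from $\D$, and record
\[
d_r^{(t)}=\cS_n(d^{(t)}),\qquad \w_r^{(t)}=g^{(t)}(\w_r^{(t-1)},d_r^{(t)}).
\]

\begin{proposition}\label{pro:valid}
The log produced by Algorithm~1 is valid with threshold $0$.
\end{proposition}

\begin{proposition}[Main theorem]\label{pro:cvg}
Assume (i)--(iii). Let $m\geq2$, $T\geq1$, and $\gamma^{(t)}=\gamma\in(0,1/L]$. Then Algorithm~1 satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\cL(\w_r^{(t)})\|^2
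\leq\frac{\cL(\w_r^{(0)})-\E\,\cL(\w_r^{(T)})}{\gamma T}
+\frac{\gamma L}{2}(G^2+qB^2)+(1-\gamma L)qGB.
\end{equation}
In particular, the same inequality holds with $q$ replaced by $p_u=1-(1-q)^m$.
\end{proposition}

The version with $p_u$ is the bound of \citet{zhang2024}. The difference can be large: for $q=0.02$ and $m=128$, values used in their experiments, $p_u\approx0.92$.

\paragraph{Relation to the Original Statement.}
We have made explicit the conventions under which the original proof works.
\begin{enumerate}[leftmargin=*]
\item The original left-hand side is written $\E_T[\|\nabla\cL(\w_r^{(T)})\|^2]$. The last display of the original proof identifies it with the average over iterates. We also write out the expectations over the batches. Independent sampling is the model behind the formula for $p_u$.
\item The original $C_D$ is $\max_c\max_{\x\in c}\min_{\x'\in c}\|\x-\x'\|$, where $c$ is a class. It is used to bound the distance moved by $\cN$, so $\x'$ must range over retained samples. This gives our $C_D$.
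\item The original algorithm offers a second selection rule $\cS_r$, based on random search. The original proof treats only $\cS_n$.
\end{enumerate}
Our only further restriction is $m\geq2$. Section~\ref{sec:counter} shows that the bound becomes false if this restriction, or either of the last two conventions, is dropped.

\paragraph{Idea of the Proof.}
Let $\bm u_i$ be the gradient of the $i$-th sample drawn and $\bm b_i$ the error made by replacing it. Then
\[
(\bm u_1+\bm b_1)+\dots+(\bm u_m+\bm b_m)=(\bm u_1+\bm b_2)+(\bm u_2+\bm b_3)+\dots+(\bm u_m+\bm b_1).
\]
Each bracket on the right contains two independent vectors, so its second moment can be read off. Only the law of a single sample enters. The estimate for a whole batch, the probability of meeting $\D_u$, and the limit $T\to\infty$ are therefore all unnecessary.

The shift also closes a gap. The Taylor estimate in Appendix~A.2 of \citet{zhang2024} replaces the batch gradient by the full gradient inside a squared norm, which discards its covariance with the replacement error. Proposition~\ref{pro:one} shows that this step is not valid in general.

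\subsection{Second Adversarial Method (Forging)}
The second attack edits the log $\w^{(t)}=g^{(t)}(\w^{(t-1)},d^{(t)})$ of the original training.

\paragraph{Algorithm 2.}
Set $\w_r^{(0)}=\w^{(0)}$. For each $t$, pick a retained sample $z^{(t)}$, and record $d_r^{(t)}=\cS_n(d^{(t)})$ and
\[
\w_r^{(t)}=
\begin{cases}
\w^{(t)}-\gamma_r^{(t)}\nabla_{\w}l(\w^{(t)},z^{(t)}) & \text{if } d^{(t)} \text{ avoids } \D_u,\\
g^{(t)}(\w^{(t-1)},d_r^{(t)}) & \text{otherwise.}
\end{cases}
\]

\begin{proposition}\label{pro:forge}
Assume (i)--(iii). Let all rates be nonnegative, let $\gamma^{(t)}$ be constant or nonincreasing, and suppose that
\begin{equation}\label{eq:rates}
\max\{\gamma^{(t)}B,\ \gamma_r^{(t)}G\}\leq\frac{\varepsilon}{2+\gamma^{(t)}L}\qquad\text{for all }t.
\end{equation}
Then the log produced by Algorithm~2 is valid with threshold $\varepsilon$.
\end{proposition}

The original conditions are $\gamma^{(t)}\leq(\sqrt{9+4\varepsilon L/B}-3)/(2L)$ and $\gamma_r^{(t)}G(2+\gamma^{(t)}L)\leq\varepsilon-\gamma^{(t)}B$. The first is equivalent to $\gamma^{(t)}B(3+\gamma^{(t)}L)\leq\varepsilon$, so together they imply \eqref{eq:rates}. The original proof uses the same rates at steps $t-1$ and $t$, and Proposition~\ref{pro:other} shows that arbitrary schedules cannot be allowed.

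\section{Counterexamples}\label{sec:counter}
In this section, we show that the restrictions above are not artifacts of our proofs. The main theorem does not depend on anything here.

\paragraph{Batch Size One.}
A batch of one sample cannot be shifted, and the correlation then matters.

\begin{proposition}\label{pro:one}
For $m=1$, where $p_u=q$, inequality \eqref{eq:main} can fail under (i)--(iii), even for a convex loss and four samples. For every $m\geq1$, it holds with its last two terms replaced by $\frac{\gamma L}{2}G^2+qGB$.
\end{proposition}

\paragraph{Other Readings.}
When a batch meets $\D_u$, the rule $\cS_r$ draws $s$ independent batches from $\D\setminus\D_u$ and keeps the one whose gradient is closest to that of the original batch.

\begin{proposition}\label{pro:other}
Under (i)--(iii), each of the following can fail:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item the bound with $p_u$, if $C_D$ measures distances to the nearest other sample of the class, retained or not;
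\item the bound with $p_u$, if $\cS_r$ is used in place of $\cS_n$, for any given $m$ and $s$;
\item the validity of Algorithm~2 under the original rate conditions, if $\gamma^{(t)}$ may increase.
\end{enumerate}
\end{proposition}

\section{Conclusion}
In this paper, we derived the convergence guarantee for nearest-neighbor adversarial retraining from a cyclic shift and one smoothness estimate. The original bound holds for every batch size of at least two, and it needs a correction for batch size one. Moreover, the error term is governed by the fraction of unlearned data and does not grow with the batch size.

\section*{Impact Statement}
This paper analyzes published attacks and introduces no new one. A precise account of their guarantees may help in designing verifiers, which should check how batches are sampled as well as how updates are computed.

\appendix
\section{Proof}\label{app:proof}

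\subsection{Proof of Proposition~\ref{pro:valid}}
\begin{proof}
The map $\cN$ takes values outside $\D_u$, and each recorded parameter is the exact update on the recorded batch.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:cvg}}\label{app:cvg}
\begin{proof}
Condition on $\w=\w_r^{(t)}$. Put $\bm u(z)=\nabla_{\w}l(\w,z)$ and $\bm b(z)=\bm u(\cN(z))-\bm u(z)$, and let $\bar{\bm u}=\nabla\cL(\w)$ and $\bar{\bm b}$ be their means for $z$ uniform in $\D$. The error $\bm b$ vanishes outside $\D_u$ and has norm at most $B$ by (ii). Together with (i), this gives
\begin{equation}\label{eq:bias}
\E\|\bm b(z)\|^2\leq qB^2,\qquad |\langle\bar{\bm u},\bar{\bm b}\rangle|\leq qGB.
\end{equation}
Let $z_1,\dots,z_m$ be the next batch drawn, and set $z_{m+1}=z_1$. Then $\w_r^{(t+1)}=\w-\gamma\bm v$, where
\begin{equation}\label{eq:shift}
\bm v=\frac1m\sum_{i=1}^m\big(\bm u(z_i)+\bm b(z_i)\big)=\frac1m\sum_{i=1}^m\big(\bm u(z_i)+\bm b(z_{i+1})\big).
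\end{equation}
Clearly $\E\bm v=\bar{\bm u}+\bar{\bm b}$. Since $m\geq2$, the samples $z_i$ and $z_{i+1}$ are independent, so convexity of $\|\cdot\|^2$ yields
\begin{equation}\label{eq:moment}
\E\|\bm v\|^2\leq\E\|\bm u(z_1)+\bm b(z_2)\|^2\leq G^2+2\langle\bar{\bm u},\bar{\bm b}\rangle+qB^2.
\end{equation}
By Taylor's theorem with (iii), followed by \eqref{eq:moment},
\begin{equation}\label{eq:descent}
\begin{aligned}
\frac{\cL(\w)-\E\,\cL(\w-\gamma\bm v)}{\gamma}
&\geq\langle\bar{\bm u},\bar{\bm u}+\bar{\bm b}\rangle-\frac{\gamma L}{2}\E\|\bm v\|^2\\
&\geq\|\bar{\bm u}\|^2+(1-\gamma L)\langle\bar{\bm u},\bar{\bm b}\rangle-\frac{\gamma L}{2}(G^2+qB^2).
\end{aligned}
\end{equation}
As $\gamma L\leq1$, the middle term is at least $-(1-\gamma L)qGB$ by \eqref{eq:bias}. Take expectations and average over $t=0,\dots,T-1$. The left-hand side telescopes, which gives \eqref{eq:main}. The last assertion follows from $q\leq p_u$.
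\end{proof}

The result also holds if each fresh batch is a uniform $m$-element subset of $\D$. This leaves $\E\bm v$ unchanged and multiplies $\E\|\bm v-\E\bm v\|^2$ by $(n-m)/(n-1)\leq1$, so the final bound in \eqref{eq:moment} remains true.

\subsection{Proof of Proposition~\ref{pro:forge}}
\begin{proof}
The recorded batches avoid $\D_u$. Let $\rho_t$ be the right-hand side of \eqref{eq:rates}, with $\rho_0=0$, so that $\rho_{t-1}\leq\rho_t$. The map $\Phi_t=g^{(t)}(\cdot,d_r^{(t)})$ is $(1+\gamma^{(t)}L)$-Lipschitz by (iii).

The point $\w_r^{(t)}$ is within $\rho_t$ of both $\w^{(t)}$ and $\Phi_t(\w^{(t-1)})$. Indeed, if $d^{(t)}$ avoids $\D_u$, these two points coincide and $\w_r^{(t)}$ is within $\gamma_r^{(t)}G$ of them. Otherwise $\w_r^{(t)}$ equals the second, which is within $\gamma^{(t)}B$ of the first by (ii). Hence
\[
\begin{aligned}
\|\w_r^{(t)}-\Phi_t(\w_r^{(t-1)})\|
&\leq\|\w_r^{(t)}-\Phi_t(\w^{(t-1)})\|+\|\Phi_t(\w^{(t-1)})-\Phi_t(\w_r^{(t-1)})\|\\
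&\leq\rho_t+(1+\gamma^{(t)}L)\rho_{t-1}\leq(2+\gamma^{(t)}L)\rho_t=\varepsilon,
\end{aligned}
\]
as required.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:one}}
\begin{proof}
For the positive assertion, note that \eqref{eq:bias} and the first inequality in \eqref{eq:descent} hold for every $m\geq1$. Insert $\|\bm v\|\leq G$ and telescope as before.

For the counterexample, take a single class in $\mathbb{R}^2$ with
\[
\D=\{(7,\pm4),\ (8,\pm1)\},\qquad\D_u=\{(8,\pm1)\}.
\]
Then $q=1/2$, $\cN(8,\pm1)=(7,\pm4)$, and $C_D=\sqrt{10}$. (The largest distance from a sample to its nearest other sample is also $\sqrt{10}$.) Let $R=\sqrt{65}$, $G=\sqrt{66}$, and $l(\w,\x)=\phi(\|\w-\x\|)$, where $\phi(0)=0$ and
\[
\phi'(r)=
\begin{cases}
r & \text{if } 0\leq r\leq R,\\
G-(G-R)e^{-(r-R)/(G-R)} & \text{if } r\geq R.
\end{cases}
\]
This loss is $C^2$, and $0\leq\phi'\leq G$. Its Hessian in $\w$ has eigenvalues $\phi''(r)$ and $\phi'(r)/r$, both in $(0,1]$, and its mixed derivative is the negative of this Hessian. Thus the loss is convex, (i)--(iii) hold with $L=L_x=1$, and $B^2=10$.

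Take $m=T=\gamma=1$ and $\w_r^{(0)}=\bm0$. The points $\bm0$ and $(7,\pm4)$ are within distance $R$ of every sample. At these points, $\cL$ and its gradient therefore agree with those of $\frac12\|\w-\bar{\x}\|^2+\text{const}$, where $\bar{\x}=(15/2,0)$. The SGD step lands at $(7,4)$ or $(7,-4)$, and in either case
\[
\cL(\w_r^{(0)})-\cL(\w_r^{(1)})=\frac12\Big(\frac{225}{4}-\frac{65}{4}\Big)=20.
\]
The left-hand side of \eqref{eq:main} is $\|\bar{\x}\|^2=56.25$, while the right-hand side is $20+\frac12(66+5)=55.5$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:other}}
\begin{proof}
For (a) and (b), take one class and $l(w,x)=wx$ on $\mathbb{R}\times[0,1]$, with $G=L_x=L=1$. Let $\D$ have $k\geq2$ samples with feature $1$ and two with feature $0$. Then $\cL(w)=aw$ with $a=k/(k+2)$. If $B=0$ and $T=1$, the claimed bound reads
\begin{equation}\label{eq:linear}
a^2\leq a\,\E v+\gamma/2,
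\end{equation}
where $v\in[0,1]$ is the gradient of the recorded batch. This fails for small $\gamma$ whenever $\E v<a$.

(a). Unlearn all $k$ samples with feature $1$. Every sample has another at distance $0$, so this reading gives $B=0$. However, $v=0$ always.

(b). Unlearn $k-1$ of them, so that $B=0$ and $q=(k-1)/(k+2)$. With probability at least $q(2/3)^{ms}$, the batch meets $\D_u$ and all $s$ candidates contain only the feature $0$. Hence $\E v\leq1-q(2/3)^{ms}$, which is less than $a$ for large $k$.

(c). Take $l(w,x)=\sin(w+x)$, $\D=\{0,1/20\}$, and $\D_u=\{1/20\}$, so that $G=L_x=L=1$ and $B=1/20$. Let $w^{(0)}=0$ and $T=2$, and let both batches contain only the sample $0$. The rates $(\gamma^{(1)},\gamma_r^{(1)})=(0,\pi/2)$ and $(\gamma^{(2)},\gamma_r^{(2)})=(5,0)$ satisfy the original conditions for $\varepsilon=\pi$. They give $w_r^{(1)}=-\pi/2$, where the batch gradient vanishes, and $w_r^{(2)}=-5$. The error at step $2$ is $5-\pi/2>\pi$.
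\end{proof}

\end{document}
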